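# Finite Window Strategies of the Uninformed Player in Zero-Sum Stochastic Games with an Informed Controller and Positive Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum stochastic game with an informed controller, the uninformed player has a security strategy that is driven by a regret vector and never consults that player's own past actions. This paper asks what is lost when the uninformed player knows the current stage but can consult only the last $L$ stages of play. All transition probabilities are assumed to be positive. If the window holds only the informed player's actions, the worst-case long-run loss per stage is of order $1/L$. If it also holds the uninformed player's own actions, the loss is $O(L^{-3/2}\log L)$ in every such game, because the forgotten regret can be estimated from those actions. The exponent $3/2$ is optimal: for every $\eta>0$, there is a two-state game in which the loss is $\Omega(L^{-3/2-\eta})$. Thus own past actions, which are useless under perfect recall, change the rate at which windows approach the game value.

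## 1 INTRODUCTION

A party to a long cyber conflict often keeps only a recent portion of its logs. When the underlying system mixes quickly, this looks harmless, since old records say almost nothing about the present state. We study whether it is harmless against an opponent who observes and controls the state.

For a single decision maker, the answer comes from the stability of the belief. Kara and Yüksel [1] and Golowich, Moitra and Rohatgi [2] gave conditions under which a window of length $L$ loses an amount exponentially small in $L$. Liu and Zhang [3] used such truncations in games whose common beliefs do not depend on the strategies. Chatterjee et al. [4] approximated the uniform value under a Doeblin condition when both players receive the same signals. In none of these results does an opponent decide what the observations mean.

When the opponent does decide this, the uninformed player relies on a different statistic. Building on the dual games of De Meyer [5] and Rosenberg [6], Li, Langbort and Shamma [7] showed that the stage and a vector called the regret suffice for a security strategy. The regret is updated from the informed player's actions alone, so the uninformed player may discard its own history. It may, however, depend on the opponent's entire history. The closest work on limiting this dependence is that of Renault [8, 9], whose uninformed player restarts in blocks. Under positive transitions, restarting loses $O(1/L)$ per stage. Lehrer and Solan [10] studied bounded recall in approachability, and Peretz [11] studied the value of recalling one's own actions in repeated games with complete information.

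This paper asks whether the regret can be forgotten, and whether the uninformed player's own history is still useless once it has to be. We assume positive transitions and allow strategies to depend on the stage. We prove three results.

- Without own actions, the $1/L$ loss of restarting cannot be improved in general, even with two states.
- With own actions, every game admits a window strategy with long-run loss $O(L^{-3/2}\log L)$ per stage.
- No exponent larger than $3/2$ holds for all games, again even with two states.

To our knowledge, neither the improved upper bound nor the two lower bounds were known.

Section 2 defines the game and the loss. Section 3 constructs window strategies for general games. Section 4 proves the lower bounds on an explicit two-state game, and Section 5 lists the questions that remain.

## 2 Problem statement

We write $\Delta(K)$ for the probability distributions on a finite set $K$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm. For distributions $y,y'$, let $\mathrm{KL}(y\|y')$ be the relative entropy and let $d^2(y,y')=\sum_b(\sqrt{y(b)}-\sqrt{y'(b)})^2$. We use the standard inequalities
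$$\|y-y'\|_1^2\le 4d^2(y,y'),\qquad d^2(y,y')\le\min\{2,\mathrm{KL}(y\|y')\}.$$

The game $\Gamma_N(p_0)$ is that of [7]. It consists of

- a finite state set $K$ and an initial distribution $p_0$,
- finite action sets $A$ and $B$ for players 1 and 2,
- payoff matrices $M_k\in\mathbb R^{|A|\times|B|}$, for $k\in K$,
- transition matrices $Q_a\in\mathbb R^{|K|\times |K|}$, for $a\in A$.

At stage $t=1,\dots,N$, only player 1 sees the state $k_t$. The players choose $a_t$ and $b_t$ simultaneously, and both actions are announced. Player 2 pays $M_{k_t}(a_t,b_t)$ without observing the amount, and $k_{t+1}$ is drawn from $Q_{a_t}(k_t,:)$. The action histories are $I_t=(a_1,\dots,a_{t-1})$ and $J_t=(b_1,\dots,b_{t-1})$. Behavior strategies $\sigma,\tau$ give the expected total payoff $\gamma_N(p_0,\sigma,\tau)$, and the game value is $v_N(p_0)$. We assume that, for some $\delta>0$,
$$|M_k(a,b)|\le 1,\qquad Q_a(k,k')\ge\delta\qquad\text{for all }k,k',a,b. \tag{1}$$

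A strategy $\tau$ of player 2 is an *$L$-window strategy* if $\tau_t$ depends only on $t$ and the last $L$ entries of $I_t$ and $J_t$. It is *$J_t$ independent* if it does not use $J_t$. Player 1 is unrestricted. The loss due to the window is
$$\mathcal L^{IJ}_N(L)=\min_{\tau}\max_\sigma\gamma_N(p_0,\sigma,\tau)-v_N(p_0),$$
where $\tau$ ranges over $L$-window strategies. The loss $\mathcal L^{I}_N(L)$ is defined in the same way with $J_t$ independent $L$-window strategies.

## 3 Window strategies of the uninformed player

In this section, $C$ denotes constants that depend only on $\delta$. Notice that $|K|\le 1/\delta$.

### 3.1 Regret based strategies and $J_t$ independent window strategies

We first recall the results that we use. Set $v_0=0$.

**Proposition 1** ([7], Sections 3.2 and 4.1; see also [9]). *The function $v_n$ is concave, and*
$$v_{n+1}(p)=\max_{X\in\Delta(A)^{K}}\min_{y\in\Delta(B)}\Big\{\sum_kp(k)X(:,k)^TM_ky+\sum_a\bar x(a)\,v_n(p_a^TQ_a)\Big\}, \tag{2}$$
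*where $\bar x(a)$ is the probability of $a$ and $p_a$ is the posterior given $a$. The dual game value $w_n(\alpha)=\max_p\{v_n(p)+p^T\alpha\}$ satisfies*
$$w_{n+1}(\alpha)=\min_{y\in\Delta(B)}\min_{(\beta_a)_{a\in A}}\max_{k,a}\{M_k(a,:)y+\alpha(k)-Q_a(k,:)\beta_a+w_n(\beta_a)\}. \tag{3}$$

The vector $\alpha$ is the regret. It is convenient to work with $x=-\alpha$, which bounds the future payoff in each state. Let
$$\mathcal W_t=\{x\in\mathbb R^{K}:\ p^Tx\ge v_{N+1-t}(p)\text{ for all }p\in\Delta(K)\}.$$
Take $x_a=w_{N-t}(\beta_a)\mathbf 1-\beta_a$ in (3). We see that for $t\le N$ and $x\in\mathcal W_t$, there are $y\in\Delta(B)$ and $x_a\in\mathcal W_{t+1}$ with
$$x(k)\ge M_k(a,:)y+Q_a(k,:)x_a\qquad\text{for all }k,a. \tag{4}$$
Let $\mathcal X_t$ be the set of $x\in\mathcal W_t$ such that $q^Tx=v_{N+1-t}(q)$ for some belief $q\ge\delta\mathbf 1$.

**Proposition 2.** *Assume (1). Let $D=2/\delta^2$ and $\underline c_t=\min_pv_{N+1-t}(p)$.*

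1. *The set $\mathcal X_t$ is nonempty and contained in $[\underline c_t,\underline c_t+D]^K$.*
2. *If $\xi$ is the difference of two elements of $\mathcal X_t$, then $\min_k\xi(k)\le0$ and $\max_k\xi(k)\ge\delta\|\xi\|$.*
3. *In (4), every $x_a$ can be chosen in $\mathcal X_{t+1}$.*

*Proof.* First, let $o_n=\max v_n-\min v_n$. A belief $q\ge\delta\mathbf 1$ is a mixture that puts weight $\delta$ on a maximizer of $v_n$. By concavity, $v_n(q)\ge\max v_n-(1-\delta)o_n$. Every next-stage belief in (2) is of this kind, so $o_{n+1}\le2+(1-\delta)o_n$. Hence $o_n\le2/\delta$.

Each $x\in\mathcal X_t$ satisfies $x\ge\underline c_t\mathbf 1$. With $q$ as in the definition,
$$\delta(x(k)-\underline c_t)\le q^Tx-\underline c_t\le2/\delta.$$
A supporting hyperplane of $v_{N+1-t}$ at the uniform belief gives an element of $\mathcal X_t$.

Second, let $\xi=x-x'$. The beliefs attached to $x$ and $x'$ satisfy $q^T\xi\le0\le q'^T\xi$. The first inequality gives $\min\xi\le0$. The second gives $\max\xi\ge\delta\max(-\xi)$, and part 2 follows.

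Finally, let $q$ minimize $p^Tx_a-v_{N-t}(p)$ over the convex hull $\mathcal C$ of the rows of $Q_a$. This set lies in the relative interior of $\Delta(K)$. The optimality condition therefore gives $x'\in\mathcal W_{t+1}$ with $q^Tx'=v_{N-t}(q)$ and $(p-q)^T(x_a-x')\ge0$ on $\mathcal C$. Then $x'\in\mathcal X_{t+1}$. Since $q^T(x_a-x')\ge0$, we have $Q_ax'\le Q_ax_a$, so $x'$ can replace $x_a$. ∎

Restarting in blocks, as in [8, 9], now gives the benchmark.

**Theorem 3.** *Under (1), $\mathcal L^I_N(L)\le D\lceil N/(L+1)\rceil$.*

*Proof.* Use blocks of $L+1$ stages. At the first stage $t$ of a block, reset $x$ to a fixed element of $\mathcal X_t$, and then follow (4). In expectation, the inequalities (4) telescope. The initial vector is at most $(v_N(p_0)+D)\mathbf 1$, each later reset adds at most $D$, and the final vector is nonnegative. ∎

### 3.2 $J_t$ dependent window strategies

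A reset may cost a constant because the new regret is unrelated to the old one. We reduce this cost by estimating the old regret from the actions it produced.

Let $L\ge2$, $n=\lfloor L/2\rfloor$ and $\epsilon=n^{-2}$. Choose an $\epsilon$-net $Z_t\subset\mathcal X_t$ with at most $m=(1+D/\epsilon)^{|K|}$ points. Then $1\le\log m\le C\log L$. For each $t\le N$ and each point of $Z_t$, fix a solution of (4) with successors in $\mathcal X_{t+1}$, and round the successors to $Z_{t+1}$.

Block $i=0,1,\dots$ starts at stage $t_i=1+in$. Starting from $z\in Z_{t_i}$, these rules produce vectors $x^z_t\in Z_t$ and mixed actions $y^z_t$ for $t\ge t_i$. We call this the *track* of $z$. It depends only on player 1's actions since $t_i$. Its slack is nonnegative:
$$g^z_t=x_t^z(k_t)+\epsilon-M_{k_t}(a_t,:)y^z_t-Q_{a_t}(k_t,:)x^z_{t+1}\ge0. \tag{5}$$

*Filter $i$* weights the tracks that start at $t_i$ by the likelihood of player 2's own actions:
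$$\pi^i_t(z)\propto\prod_{t'=t_i}^{t-1}y^z_{t'}(b_{t'}),\qquad \bar y^i_t=\sum_z\pi^i_t(z)y^z_t.$$
If all the products vanish, we use uniform weights.

**Algorithm 4.**

1. Draw $z$ uniformly from $Z_1$, and follow its track during block 0.
2. At the start of each block $i\ge1$ with $t_i+n\le N$, secretly and independently draw $\nu_i\in\{1,\dots,n\}$ with $P(\nu_i\ge l)=\big(\frac{n+1-l}{n}\big)^2$.
3. Keep the current track for $\nu_i$ stages. At the beginning of stage $t_i+\nu_i$, replace it by a track drawn from $\pi^i_{t_i+\nu_i}$.
4. In the last block, keep the current track.

The current track passes through $Z_{t_i}$. It is therefore one of the tracks of filter $i$, and almost surely it has positive weight until it is replaced. The algorithm uses hidden variables, but they need not be stored.

**Proposition 5.** *There is an $L$-window strategy that induces the same distribution of plays as Algorithm 4 against every $\sigma$.*

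*Proof.* Fix player 1's actions and the numbers $\nu_i$. By Bayes' rule, drawing a track from filter $i$ and following it generates each subsequent $b_t$ with conditional probability $\bar y^i_t(b_t)$. In block $i$, the conditional probabilities are thus $\bar y^{i-1}_t(b_t)$ for the first $\nu_i$ stages and $\bar y^i_t(b_t)$ afterwards. The first and last blocks each use a single filter.

Now average over the independent $\nu_i$. The probability of $(b_1,\dots,b_t)$ is a product with one factor per block, and the factor of block $i$ involves only actions in blocks $i-1$ and $i$. In the conditional probability of $b_t$, the factors of earlier blocks cancel. What remains depends on at most $2n-1\le L$ past stages. Use it as $\tau_t$, with a fixed action where its denominator vanishes. ∎

We next analyze one replacement. Fix $\sigma$ and a block $i$ as in step 2. Condition on everything up to the beginning of that block, including the current track, which we mark by $*$. Let $P^*$, with expectation $\mathbf E^*$, be the law of the block when this track is never replaced. Drop the index $i$ from the filter, and define
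$$\Theta_t=\sum_z\pi_t(z)d^2(y^z_t,\bar y_t),\qquad H_t=\Theta_t+d^2(y^*_t,\bar y_t).$$

The next proposition says that likely tracks usually recommend similar actions. It combines the standard bound for Bayesian mixtures [12] with the iteration argument of Khas'minskii [13].

**Proposition 6.** *Summing over the block, $\mathbf E^*\sum_tH_t\le C\log^2m$.*

*Proof.* Let $\bar P$ be the law of the block when player 2 plays $\bar y_t$. It is the uniform mixture of the laws of the tracks, so $P^*\le m\bar P$. The chain rule gives
$$\mathbf E^*\sum_td^2(y_t^*,\bar y_t)\le\mathrm{KL}(P^*\|\bar P)\le\log m.$$

Under $\bar P$, the conditional expected decrease of the entropy of $\pi_t$ is $\sum_z\pi_t(z)\mathrm{KL}(y^z_t\|\bar y_t)\ge\Theta_t$. From any history, the remaining sum of the $\Theta_t$ therefore has mean at most $\log m$. It exceeds $2\log m$ with probability at most $1/2$. Restart the sum after each such crossing. Since $\Theta_t\le2$, we get
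$$\bar P\Big(\sum_t\Theta_t>l(2\log m+2)\Big)\le2^{-l},\qquad l=0,1,\dots$$
Hence
$$\mathbf E^*\sum_t\Theta_t\le(2\log m+2)\sum_{l\ge0}\min\{1,m2^{-l}\}\le C\log^2m.\qquad ∎$$

We must pass from similar actions to similar regrets, although the regret update need not be continuous or contracting. The idea is to evaluate the difference of two regrets at the hidden state. Positive transitions make this bounded process fluctuate whenever the regrets differ. It can keep doing so only if the two tracks act differently or player 1 gives up payoff. Define
$$\xi^z_t=x^*_t-x^z_t,\qquad V_t=\sum_z\pi_t(z)\|\xi^z_t\|^2.$$

**Proposition 7.** *For $l=1,\dots,n$,*
$$\mathbf E^*\sum_{t=t_i+1}^{t_i+l}V_t\le C\Big(\log^2m+\mathbf E^*\sum_{t=t_i}^{t_i+l-1}g^*_t\Big). \tag{6}$$

*Proof.* Let $f(s)=\max\{s,0\}^2$ and $\Psi_t=\sum_z\pi_t(z)f(\xi^z_t(k_t))$. Write $\mathbf E_t$ for the expectation under $P^*$ given the play before stage $t$ and $(k_t,a_t)$. Under this conditioning, the vectors $\xi^z_{t+1}$ are fixed, and $b_t$ and $k_{t+1}$ are independent.

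First, consider one track. By (5) and $g^z_t\ge0$, the mean $\bar\xi=\mathbf E_t\xi^z_{t+1}(k_{t+1})$ satisfies
$$\bar\xi\ge\xi^z_t(k_t)-g^*_t-\|y^*_t-y^z_t\|_1.$$
Since $f$ is convex and nondecreasing,
$$f(\bar\xi)\ge f(\xi^z_t(k_t))-2\|\xi^z_t\|\big(g^*_t+\|y^*_t-y^z_t\|_1\big). \tag{7}$$

Let $F(s)=f(s)-f(\bar\xi)-f'(\bar\xi)(s-\bar\xi)\ge0$. By Proposition 2, $\xi^z_{t+1}$ has an entry $s^+\ge\delta\|\xi^z_{t+1}\|$ and an entry $s^-\le0$. If $\bar\xi\le0$, then $F(s^+)=(s^+)^2$. Otherwise,
$$F(s^+)+F(s^-)\ge(s^+-\bar\xi)^2+\bar\xi^2\ge(s^+)^2/2.$$
Every next state has probability at least $\delta$. With $\kappa=\delta^3/2$, we obtain
$$\psi_z:=\mathbf E_tf(\xi^z_{t+1}(k_{t+1}))-\kappa\|\xi^z_{t+1}\|^2\ge f(\bar\xi),\qquad|\psi_z|\le D^2. \tag{8}$$

Second, consider the weights. For $b$ in the support of $\bar y_t$, which contains that of $y^*_t$, let $\pi^b$ be the value of $\pi_{t+1}$ when $b_t=b$. Put $e_b=\|\pi^b-\pi_t\|_1\le2$. Since $\sum_b\bar y_t(b)\pi^b=\pi_t$,
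$$\mathbf E_t\pi_{t+1}-\pi_t=\sum_b\big(y^*_t(b)-\bar y_t(b)\big)(\pi^b-\pi_t).$$
For nonnegative numbers $y,\bar y$, we have $|y-\bar y|\le(\sqrt y-\sqrt{\bar y})^2+2\sqrt{\bar y}\,|\sqrt y-\sqrt{\bar y}|$. Therefore $|y-\bar y|e_b\le3(\sqrt y-\sqrt{\bar y})^2+\bar ye_b^2$. Also,
$$\sum_b\bar y_t(b)e_b^2\le4\sum_b\bar y_t(b)d^2(\pi^b,\pi_t)=4\Theta_t.$$
It follows that
$$\|\mathbf E_t\pi_{t+1}-\pi_t\|_1\le4H_t. \tag{9}$$

Finally, the triangle inequality for $d$ gives $\sum_z\pi_t(z)\|y^*_t-y^z_t\|_1^2\le8H_t$. Combining (7)–(9) with the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbf E_t(\Psi_{t+1}-\kappa V_{t+1})&=\sum_z\mathbf E_t\pi_{t+1}(z)\,\psi_z\\&\ge\Psi_t-2Dg^*_t-2\sqrt{8V_tH_t}-4D^2H_t\\&\ge\Psi_t-\tfrac\kappa2V_t-C(g^*_t+H_t).\end{aligned}$$
Sum over $t=t_i,\dots,t_i+l-1$. Both $\Psi_t$ and $V_t$ lie in $[0,D^2]$, so Proposition 6 gives (6). ∎

**Theorem 8.** *Under (1), for all $N\ge1$ and $L\ge2$,*
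$$\mathcal L^{IJ}_N(L)\le D+C\,N\,\frac{\log L}{L^{3/2}},$$
*where $C$ depends only on $\delta$.*

*Proof.* By Proposition 5, it suffices to evaluate Algorithm 4. Sum (5) along the tracks in use and take expectations. The payoff is at most
$$v_N(p_0)+D+N\epsilon+\mathbf E\sum_{\text{replacements}}\|x^{\rm new}-x^{\rm old}\|-\mathbf E\sum_tg^*_t. \tag{10}$$

Consider block $i$, conditioned as above. The number $\nu=\nu_i$ is secret, so the play up to the replacement has the law of a $P^*$ play stopped at an independent time. Let $\Lambda$ be the expected slack in this block before the replacement. Averaging (6) over $l=\nu$ gives
$$\sum_{l=1}^nP(\nu\ge l)\,\mathbf E^*V_{t_i+l}\le C(\log^2m+\Lambda).$$
The law of $\nu$ satisfies $P(\nu=l)^2\le4n^{-2}P(\nu\ge l)$. By Cauchy–Schwarz, the expected size of the replacement is at most
$$\sum_{l=1}^nP(\nu=l)\sqrt{\mathbf E^*V_{t_i+l}}\le C\sqrt{\frac{\log^2m+\Lambda}{n}}.$$
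Since $C\sqrt{\Lambda/n}-\Lambda\le C^2/(4n)$, the block contributes at most $Cn^{-1/2}\log m$ to the last two terms of (10). There are at most $N/n$ such blocks, and all other slacks are nonnegative. ∎

## 4 Case study: A two-state game in which the regret cannot be forgotten

We now show that both exponents are optimal. In the game below, player 1 can sell information about the state for an immediate payoff. It can then keep this information alive by announcing only whether the belief has changed sign. These announcements mean nothing to an observer who has forgotten the sale. The mechanism resembles Kaijser's example of a filter that does not forget [14]. Here it is produced by player 1's strategy despite positive transitions.

### 4.1 The game and its value

Fix $\rho\in(0,1)$. Let $K=\{1,-1\}$, let $p_0$ be uniform, and let the state change with probability $(1-\rho)/2$ under every action. Choose
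$$0<\eta\le\min\{\tfrac12,\tfrac14\log_2(1/\rho)\},\qquad\lambda=4^{-\eta},\qquad\theta=\lambda/2. \tag{11}$$
Then $\lambda^2\ge\rho$, $1-\lambda\ge\eta$ and $1/4\le\theta<1/2$.

For $j\ge0$, put $s_j=2^{1-j}$ and $\mu_j=\rho\lambda^j$. Let $\varphi$ be the even convex function with $\varphi(0)=0$, slope $\mu_j$ on $[s_{j+1},s_j]$, and slope $\rho$ on $[2,\infty)$. Summing the slopes gives
$$\varphi(s_j)=\frac{\rho\theta^j}{1-\theta},\qquad G_j:=\mu_js_j-\varphi(s_j)=\frac{\rho(1-\lambda)\theta^j}{1-\theta}.$$
For $|s|\le1$, we have $\varphi(2s)=\varphi(s)/\theta$ and $\varphi(s/2)=\theta\varphi(s)$.

We identify a belief with the mean of the state. Let $\mathcal P=\{0,\pm\mu_0,\pm\mu_1,\dots\}$, $G(0)=0$ and $G(\pm\mu_j)=G_j$. Then
$$\varphi(s)=\max_{\mu\in\mathcal P}\{\mu s-G(\mu)\}. \tag{12}$$

Player 2 has three actions, namely the points $(1,\varphi(1))$, $(-1,\varphi(1))$ and $(0,-1)$. A mixed action is determined by its mean $(r,u)$ in the triangle that they span. This triangle contains the graph of $\varphi$ over $[-1,1]$, and the origin is an interior point. Player 1 has the eight actions in Table 1, and
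$$M_k(a,(r,u))=c_a(u)+k\big(\rho T_a(r)-r\big).$$
These payoffs are at most 6 in absolute value. We divide them by 6 only in Theorem 12.

**Table 1.** Actions of player 1.

| $a$ | hold$^\pm$ | double$^\pm$ | halve$^\pm$ | sell$^\pm$ |
|---|---|---|---|---|
| $T_a(r)$ | $\pm r$ | $\pm2r$ | $\pm r/2$ | $\pm1$ |
| $c_a(u)$ | $0$ | $(1-1/\theta)u$ | $(1-\theta)u$ | $-\varphi(1)$ |

**Proposition 9.** *In this game, $v_N(p_0)\le1$ for every $N$.*

*Proof.* Player 2 keeps a number $s\in[-1,1]$, initially 0, and plays $(r,u)=(s,\varphi(s))$. After $a$, it replaces $s$ by the point $s'$ of $[-1,1]$ nearest to $T_a(s)$. Every action satisfies
$$c_a(\varphi(s))\le\varphi(s)-\varphi(T_a(s)),\qquad\varphi(T_a(s))=\varphi(s')+\rho|T_a(s)-s'|.$$
Hence $M_k(a,(r,u))+\varphi(s')-\rho ks'\le\varphi(s)-ks$. The next state has mean $\rho k$, so these inequalities telescope in expectation. The quantity $\varphi(s)-ks$ starts at 0 and is never below $-1$. ∎

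### 4.2 Best replies of the informed player

Fix $N$ and any strategy $\tau$. Write player 1's best remaining payoff, after the action history $h$ and in state $k$, as $\ell(h)-ks(h)$. Let $(r,u)$ be the mean of $\tau(h)$. Dynamic programming gives
$$\ell(h)-ks(h)=\max_a\Big\{c_a(u)+k(\rho T_a(r)-r)+\mathbf E_{b\sim\tau(h)}\big[\ell(hab)-\rho k\,s(hab)\big]\Big\}, \tag{13}$$
with $\ell=s=0$ at stage $N+1$. Since $|\rho T_a(r)-r|\le3$, induction gives $|s(h)|\le3/(1-\rho)$. Define
$$U(h,\mu)=\ell(h)-\mu s(h)+G(\mu).$$
By (12), $\min_{\mu\in\mathcal P}U(h,\mu)=\ell(h)-\varphi(s(h))$.

We use three random moves. Each takes a belief $\mu\in\mathcal P$ to an action $a$ and a next belief $\mu'\in\mathcal P$ with $\mathbf E\mu'=\rho\mu$. We call $j$ the *level* of $\pm\mu_j$.

- **Sale**, from $\mu=0$. Choose $(a,\mu')=(\text{sell}^\pm,\pm\mu_1)$ with equal probabilities.
- **Hold**, from any $\mu$. Choose $(\text{hold}^\pm,\pm\mu)$ with probabilities $(1\pm\rho)/2$.
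- **Walk**, from level $j\ge1$. With probability $q=\theta/(1+\theta)$, double and go to level $j-1$. Otherwise, halve and go to level $j+1$. From level 0, use the rule of level 1. In both cases the action has an independent sign $\zeta$, and $\mu'$ has the sign of $\zeta\mu$. We set $\mathbf E\zeta=\rho|\mu|/\mathbf E|\mu'|$, which is at most 1 because $|\mu'|\ge\lambda^2|\mu|$.

Let $m_t$ be the minimum of $\ell(h)$ over histories at stage $t$, and put $\epsilon_L=3e^{-\eta L/3}/(1-\rho)$.

**Proposition 10.** *Each move satisfies $U(h,\mu)\ge\mathbf E\,U(hab,\mu')$, where $b\sim\tau(h)$ is drawn independently. Moreover, $m_t\ge m_{t+1}$, and every history $h$ at a stage $t\le N+1-L$ satisfies*
$$\ell(h)-\varphi(s(h))\ge m_{t+L}-\epsilon_L. \tag{14}$$

*Proof.* For each $a$, equation (13) gives an inequality that is affine in $k$, and hence valid for all $k\in[-1,1]$. Substitute $k=\mu'/\rho$ and average. The first claim follows once we check that
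$$\mathbf E[c_a(u)+\mu'T_a(r)]-\mu r\ge\mathbf E\,G(\mu')-G(\mu).$$
For a sale, both sides equal $G_1$. For a hold, both vanish. For a walk from level $j\ge1$, both vanish because $q/\theta+(1-q)\theta=1$. From level 0, the left side is $\pm(\mu_1-\mu_0)r\ge\mu_1-\mu_0=G_1-G_0$, which is the right side.

Holding at $\mu=0$ gives $m_t\ge m_{t+1}$. A walk satisfies
$$\mathbf E|\mu'|\le\frac{1+2\lambda}{2+\lambda}|\mu|\le(1-\eta/3)|\mu|.$$
Starting from $(h,\mu)$, walk for $L$ stages, or hold if $\mu=0$. Since $G\ge0$ and $|s|\le3/(1-\rho)$, we get $U(h,\mu)\ge m_{t+L}-\epsilon_L$. Minimizing over $\mu$ gives (14). ∎

The next proposition prevents player 2 from cheaply writing a message to itself in its own actions.

**Proposition 11.** *Let $j\ge1$, $|\mu|=\mu_j$ and $e\in\mathbb R$. Suppose that $\ell-\varphi(s)\ge e$ at $h$ and at all its one-stage successors. If $U(h,\mu)<e+G_j$, then the mean of $\tau(h)$ satisfies $|r|\le2s_j$ and $|u|\le4s_j$.*

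*Proof.* Put $s=s(h)$ and $R=\ell(h)-e$. The assumptions give $\varphi(s)\le R<\mu_j|s|$. The ratio $\varphi(s)/|s|$ is nondecreasing in $|s|$, and at $s_{j-1}$ it equals $\mu_j/(\lambda(2-\lambda))\ge\mu_j$. Therefore $|s|<s_{j-1}$, and
$$0\le R<\varphi(s_{j-1})\le2s_j.$$

Let $\bar s_a=\mathbf E_bs(hab)$. Use (13) for both states, then Jensen's inequality, and then the $\rho$-Lipschitz property of $\varphi$. For every $a$,
$$R\ge c_a(u)+|s-r+\rho T_a(r)-\rho\bar s_a|+\varphi(\bar s_a)\ge c_a(u)+\varphi\Big(T_a(r)+\frac{s-r}\rho\Big).$$
One of the two hold actions gives $R\ge\varphi(r)$, so $|r|<s_{j-1}=2s_j$. Doubling gives $u\ge-R$, and halving gives $u\le2R$. ∎

### 4.3 Losses of window strategies

**Theorem 12.** *For each $\rho\in(0,1)$, there are $c>0$ and $L_0$, depending only on $\rho$, with the following property. Let $\eta$ satisfy (11), and consider the above game with payoffs divided by 6. For every $N$,*
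$$\mathcal L^I_N(L)\ge c\eta\,\frac NL-1\qquad\text{if }L\ge1,$$
$$\mathcal L^{IJ}_N(L)\ge c\eta\,\frac N{L^{3/2+\eta}}-1\qquad\text{if }L\ge\max\{L_0,e^{1/\eta}\}.$$

*Proof.* We work with the undivided payoffs. The best reply to $\tau$ earns $m_1$, and $m_{N+1}=0$. By Proposition 9, the loss of $\tau$ is at least $m_1-1$. If $\tau$ is a window strategy, then (13) shows that $s(h)$ depends only on the stage and the window.

First, let $\tau$ be $J_t$ independent. Start with $\mu=0$ at a history that attains $m_t$. Make a sale, and then hold for $L$ stages. The final $s$ depends only on the hold actions. Given these actions, the final belief is $\pm\mu_1$ with equal probabilities. Thus $\mathbf E[\mu s]=0$ at the end, and Proposition 10 gives $m_t\ge m_{t+L+1}+G_1$. Hence $m_1\ge\lfloor N/(L+1)\rfloor G_1$. Since $\rho\eta/3\le G_1\le1$, the first bound follows.

Second, let $\tau$ be any $L$-window strategy. Let $\tau^0$ be the mixed action with mean $(0,0)$. As $\rho/3\le\varphi(1)\le\rho$, its entries are bounded below in terms of $\rho$ alone. Bounding relative entropy by the chi-square divergence, we find $C_1=C_1(\rho)\ge1$ such that
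$$|r|\le2s_j,\ |u|\le4s_j\quad\Longrightarrow\quad\mathrm{KL}(\tau(h)\|\tau^0)\le C_1s_j^2. \tag{15}$$
Let $j$ be the smallest integer with $C_1Ls_j^2\le1/8$. Then $j\ge2$, and $s_j$ is of order $L^{-1/2}$. Since $\theta^j=(s_j/2)^{1+2\eta}$, there is $c_1=c_1(\rho)>0$ with
$$G_j\ge c_1\eta L^{-1/2-\eta}.$$
Because $\eta\ge1/\log L$, we can choose $L_0$, depending only on $\rho$, so that $6j\le L$ and $\epsilon_L\le G_j/16$.

Fix $t$ with $t+4L\le N+1$, and put $e=m_{t+4L}-\epsilon_L$. By Proposition 10, $\ell-\varphi(s)\ge e$ at every history from stage $t$ to stage $t+2L+1$. Start with $\mu=0$ at a history that attains $m_t$, and make a sale. Walk until level $j$ is reached, stopping if this does not happen within $L$ stages. If it is reached, hold for $L$ stages. Along this process, $Y=U-e$ is a nonnegative supermartingale with initial value $m_t-e$. We claim that
$$P(Y\ge G_j\text{ at some stage})\ge1/8. \tag{16}$$

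The level has upward drift at least $1/3$ and cannot skip $j$. Its expected hitting time is at most $3j$, so the holding phase takes place with probability at least $1/2$.

Condition on a sequence of player 1's actions after the sale for which it does. The sign $\chi$ of the sale remains uniform, and the final belief is $\chi\mu$ for a fixed $\mu\in\{\pm\mu_j\}$. The final $s$ is a function $s(\mathbf b)$ of player 2's actions $\mathbf b\in B^L$ in the holding phase. This function is the same for both signs. If $Y<G_j$ at the end, then $\chi\mu s(\mathbf b)>\ell-e\ge0$. Hence $\mathbf b$ belongs to
$$\mathcal B_\chi=\{\mathbf b:\chi\mu s(\mathbf b)>0\},$$
and the two sets $\mathcal B_1$ and $\mathcal B_{-1}$ are disjoint.

Condition also on $\chi$ and on player 2's earlier actions. Modify the holding phase by using $\tau^0$ from the first of its stages at which $Y\ge G_j$. This does not change the probability that $Y$ stays below $G_j$. By Proposition 11, (15) and the chain rule, the modified law of $\mathbf b$ has relative entropy at most $1/8$ with respect to $P^0=(\tau^0)^{\otimes L}$. By Pinsker's inequality, $Y$ stays below $G_j$ with probability at most $P^0(\mathcal B_\chi)+1/4$. The average of this bound over $\chi$ is at most $3/4$. This proves (16).

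Finally, the maximal inequality for nonnegative supermartingales gives $m_t-e\ge G_j/8$. Hence $m_t\ge m_{t+4L}+G_j/16$, and
$$m_1\ge\Big\lfloor\frac N{4L}\Big\rfloor\frac{G_j}{16}.$$
The second bound follows. ∎

The two-state game therefore determines the worst case over all games, up to logarithmic factors.

**Corollary 13.** *Fix $\delta\in(0,1/2)$. Let $\mathcal R^I(L)$ and $\mathcal R^{IJ}(L)$ be the suprema, over all games satisfying (1), of $\limsup_N\mathcal L^I_N(L)/N$ and $\limsup_N\mathcal L^{IJ}_N(L)/N$. There are $c,C>0$, depending only on $\delta$, such that for all large $L$,*
$$\frac cL\le\mathcal R^I(L)\le\frac CL,\qquad\frac c{L^{3/2}\log L}\le\mathcal R^{IJ}(L)\le\frac{C\log L}{L^{3/2}}.$$

*Proof.* The upper bounds are Theorems 3 and 8. For the lower bounds, apply Theorem 12 with $\rho=1-2\delta$. Take a fixed $\eta$ for the first bound and $\eta=1/\log L$ for the second. ∎

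## 5 Conclusion and future work

This paper studied window strategies of the uninformed player in games with an informed controller and positive transitions. Fast mixing of the state does not guarantee that the regret can be forgotten quickly. The worst-case loss has exponent 1 when the window holds only the opponent's actions, and exponent $3/2$ when it also holds the player's own. In an $N$-stage game, a window of order $(N\log N)^{2/3}$ with both histories keeps the total loss bounded. Without the player's own history, a window of order $N$ can be necessary.

The logarithmic gap in Corollary 13 remains open. We also do not know whether a single game attains the exponent $3/2$, since our fixed games only approach it. Algorithm 4 uses the stage, and it would be interesting to know whether the same exponent is possible without it. The corresponding exponents for the informed player, whose window may also contain past states, remain to be determined.
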